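# Sharp bounds for the feasibility degree index under quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a box and an inequality constraint, Markót, Fernández, Casado and Csendes compute the fraction of the constraint's interval enclosure that lies below zero. They use the product $pu$ of these fractions as a heuristic measure of feasibility. We determine exactly what the fractions can prove when the constraints are quadratic, convex or not, and the lower bounds of the enclosures are attained. An explicit inequality, independent of the dimension, guarantees a feasible point in the box. Whenever it fails, there is an infeasible one-dimensional example with the same fractions. For an even number $r$ of such constraints, the least value of $pu$ that guarantees a feasible point is $\cosh((\ln 2)/r)^{-2r}$. We also find the corresponding threshold for adaptive multisection on quadratic problems with known minimum value. The proofs rest on an extension of Ball's plank theorem to quadratic polynomials that are nonnegative on a box.

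**Keywords:** global optimization, interval analysis, quadratic constraints, feasibility degree index, existence test, plank theorem.

## 1. Introduction

Consider a box $\boldsymbol X_0\subset\mathbb R^n$, continuous functions $f,g_1,\dots,g_r$ on it, and the problem

$$\min\{f(x):\ x\in\boldsymbol X_0,\ g_j(x)\le 0,\ j=1,\dots,r\}. \tag{1}$$

Interval branch-and-bound methods subdivide $\boldsymbol X_0$ and enclose the ranges of these functions over the subboxes. The enclosures may show that all points of a subbox are feasible, or that none is. Otherwise the subbox is called undetermined. An upper bound of $f$ over an undetermined box can be used to discard other boxes only after the box has been shown to contain a feasible point.

Markót, Fernández, Casado and Csendes [14] grade undetermined boxes by the fractions $u_j$ of the enclosures of $g_j$ that lie below zero. The product $pu=u_1\cdots u_r$ enters both their subinterval selection rules and their adaptive multisection. They also show that this guidance can fail. In their Theorem 6, arbitrarily many consecutive boxes without a minimizer have a combined objective and feasibility index above any preset threshold $P_2<1$. That example inflates the enclosure of the objective. It leaves open how much the indices reveal when the bounds are good, and whether another function of $u_1,\dots,u_r$ would reveal more.

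We answer both questions for quadratic constraints with attained lower bounds. All constraints in the experiments of [14] are linear or quadratic. Put

$$\lambda_j=\frac{1-\sqrt{1-u_j}}{1+\sqrt{1-u_j}}.$$

We prove that the box contains a feasible point if

$$\prod_{j\in L}\lambda_j+\prod_{j\notin L}\lambda_j\ge 1\qquad\text{for every }L\subseteq\{1,\dots,r\}. \tag{2}$$

For every vector $u\in[0,1]^r$ that violates (2), we construct an infeasible example with exactly these fractions. Hence no test for this class that uses only $u_1,\dots,u_r$ can improve on (2). In particular, the worst case over all dimensions and all indefinite constraints already occurs for concave constraints in one variable.

Section 2 fixes the notation and reviews earlier work. Section 3 introduces the test and a simpler product version of it. Section 4 proves that the test is valid and optimal. Section 5 derives the exact thresholds for the indices of [14], including the range of $P_2$ in which the failure described above can occur. Section 6 lists some remaining questions.

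## 2. Interval bounds, indices and planks

As in [14], intervals and boxes are set in boldface. An inclusion function $\boldsymbol g$ of $g$ assigns to a box $\boldsymbol X$ an interval $[\underline{\boldsymbol g}(\boldsymbol X),\overline{\boldsymbol g}(\boldsymbol X)]$, of width $w(\boldsymbol g(\boldsymbol X))$, that contains the range of $g$ over $\boldsymbol X$. A *quadratic* function is any real polynomial of degree at most two. Its *matrix* is the symmetric matrix $A$ of its second-degree part $x^TAx$. Empty products equal 1, and $f^*$ denotes the minimum in (1).

**Definition 1** ([14]). *The* feasibility degree indices *of $\boldsymbol X$ are*

$$pu_{\boldsymbol g_j}(\boldsymbol X)=\min\left\{\frac{-\underline{\boldsymbol g}_j(\boldsymbol X)}{w(\boldsymbol g_j(\boldsymbol X))},\,1\right\},\qquad pu(\boldsymbol X)=\prod_{j=1}^r pu_{\boldsymbol g_j}(\boldsymbol X).$$

*For an enclosure of width zero, the index is $1$ if the constraint holds and $-1$ otherwise.*

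A negative index proves infeasibility, so we consider only boxes with $u_j=pu_{\boldsymbol g_j}(\boldsymbol X)\in[0,1]$ for all $j$.

**Definition 2.** *An inclusion function $\boldsymbol g$ is* lower exact *on $\boldsymbol X$ if $\underline{\boldsymbol g}(\boldsymbol X)=\min_{x\in\boldsymbol X}g(x)$.*

The upper bound may be overestimated by any amount. Natural interval extensions are exact for linear constraints, and for circles and axis-parallel ellipses and parabolas written with one occurrence of each variable. Remark 1 explains how to apply our test when the minimum is not available.

Given a value $\hat f$, the objective is treated in the same way:

$$pup(\hat f,\boldsymbol X)=pu(\boldsymbol X)\cdot\min\left\{\frac{\hat f-\underline{\boldsymbol f}(\boldsymbol X)}{w(\boldsymbol f(\boldsymbol X))},\,1\right\}. \tag{3}$$

The quotient is the RejectIndex. We always cap it at 1, as suggested at the end of Section 3 of [14]. Thus $pup$ is the index $pu$ of the $r+1$ constraints $g_j\le0$ and $f-\hat f\le0$.

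The algorithm of [14] repeatedly takes a *leading box* from a working list and subdivides it. The Moore–Skelboe rule takes a box with the least $\underline{\boldsymbol f}(\boldsymbol X)$. Let $\tilde f$ be the current upper bound of $f^*$. Adaptive multisection trisects the two widest sides if $pup(\tilde f,\boldsymbol X)>P_2$, and makes fewer cuts otherwise. Three discarding tests are used:

- the feasibility test removes boxes with some $\underline{\boldsymbol g}_j(\boldsymbol X)>0$;
- the cut-off test removes boxes with $\underline{\boldsymbol f}(\boldsymbol X)>\tilde f$;
- the monotonicity test acts only on boxes in which every point is strictly feasible.

Earlier theory for indices of this type concerns the behaviour and convergence of the resulting algorithms [5,6,7,14], or justifies the form of the RejectIndex [13]. Feasibility verification and upper bounding have been studied separately by Kearfott [11], Kirst, Stein and Steuermann [12], and Füllner, Kirst, Otto and Rebennack [8]. Those methods need more than one enclosure per constraint over the given box. We know of no earlier existence test based on the indices of Definition 1.

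Our question is a covering problem, since a box is infeasible exactly when the sets $\{g_j>0\}$ cover it. The closest earlier result is Ball's theorem [2], which builds on Bang's solution of the plank problem [3]. It says that if $\phi_j$ are linear functionals of norm one on a finite-dimensional normed space, $m_j\in\mathbb R$, and $\rho_j>0$ have sum 1, then some point of the unit ball satisfies $|\phi_j(x)-m_j|\ge\rho_j$ for all $j$. Akopyan and Polyanskii [1] recently gave a short proof.

For polynomials, Glazyrin, Karasev and Polyanskii [10] proved a sharp theorem on the distance from a zero set, but it concerns the Euclidean ball. Carando, Pinasco and Rodríguez [4] treat arbitrary norms and degrees. In our setting their Proposition 1.8 yields the sufficient condition $\sum_j\sqrt{1-u_j}\le r(4en)^{-r}$. Condition (5) below has a right-hand side independent of both $n$ and $r$.

## 3. An existence index for quadratic constraints

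For $u\in[0,1]^r$ put

$$\tau_j=\sqrt{1-u_j},\qquad \lambda_j=\frac{1-\tau_j}{1+\tau_j}.$$

The map $u_j\mapsto\lambda_j$ is an increasing bijection of $[0,1]$, with inverse $\psi(\lambda)=4\lambda/(1+\lambda)^2$. We define

$$\sigma(u)=\min_{L\subseteq\{1,\dots,r\}}\Big(\prod_{j\in L}\lambda_j+\prod_{j\notin L}\lambda_j\Big),\qquad \Lambda(u)=\prod_{j=1}^r\lambda_j .$$

Both functions are nondecreasing in each $u_j$. Condition (2) reads $\sigma(u)\ge1$, and we call it the *existence test*.

The index $\Lambda$ takes $O(r)$ operations, like $pu$, and it nearly determines $\sigma$ when all $u_j$ are close to 1:

$$4\Lambda(u)\ \le\ \sigma(u)^2\ \le\ \frac{4\Lambda(u)}{\min_j u_j}. \tag{4}$$

The left inequality is that of the arithmetic and geometric means. For the right one, assume $\lambda=\min_j\lambda_j>0$. Start with two products equal to 1 and multiply each $\lambda_j$ in turn into the larger of them. Their ratio stays in $[\lambda,1/\lambda]$. The square of their final sum is therefore at most $\Lambda(2+\lambda+1/\lambda)=4\Lambda/\psi(\lambda)$.

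In particular, the existence test is passed if

$$\Lambda(u)\ge\tfrac14,\qquad\text{that is, if}\qquad \sum_{j=1}^r\operatorname{artanh}\sqrt{1-u_j}\le\ln2 . \tag{5}$$

A large index does not imply a large feasible volume. On $[-1,1]^n$ the constraint $\tau^2-\big(\frac1n\sum_i x_i\big)^2\le0$, with $0<\tau<1$, has index $1-\tau^2$. Yet the feasible fraction of the cube tends to zero as $n\to\infty$, by the law of large numbers.

## 4. Analysis of the existence test

### 4.1. Validity of the test

Every box is an affine image of $K=[-1,1]^n$, so we work with $K$. We repeatedly use that $\sum_i t_iy_i\in(\sum_i|t_i|)K$ for $y_i\in K$ and real $t_i$.

The first lemma extends Ball's theorem, which for the cube is the case $q_j=(\phi_j-m_j)^2$. The choice of signs in the proof is Bang's argument [3], and the idea of first symmetrizing by an orthogonal matrix is Ball's [2]. Here the matrix to be symmetrized depends quadratically on the orthogonal matrix, and the forms may be indefinite.

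**Lemma 1.** *Let $\rho_1,\dots,\rho_m>0$ have sum $\rho$, and let $x_0\in\mathbb R^n$. Let $q_1,\dots,q_m$ be quadratic functions with matrices $A_j$, all nonnegative on $x_0+\rho K$. Let $y_j\in K$ satisfy $y_j^TA_jy_j>0$. Then there is $x\in x_0+\rho K$ with*

$$q_j(x)\ge\rho_j^2\,y_j^TA_jy_j,\qquad j=1,\dots,m.$$

*Proof.* After a translation and a scaling of each $q_j$, we may assume $x_0=0$ and $\rho_j^2y_j^TA_jy_j=1$. For an orthogonal $m\times m$ matrix $U$ define

$$z_j=\sum_i U_{ij}\sqrt{\rho_i}\,y_i,\qquad v_j=\sqrt{\rho_j}\,z_j,\qquad d_j(U)=v_j^TA_jv_j .$$

Let $\varepsilon\in[-1,1]^m$ and $\xi_j=\varepsilon_j\sqrt{\rho_j}$. Then $\sum_j\varepsilon_jv_j=\sum_i\sqrt{\rho_i}\,(U\xi)_i\,y_i$. The Cauchy–Schwarz inequality gives $\sum_i\sqrt{\rho_i}\,|(U\xi)_i|\le\sqrt\rho\,\|\xi\|_2\le\rho$. Hence

$$\sum_j\varepsilon_jv_j\in\rho K\qquad\text{for all }\varepsilon\in[-1,1]^m. \tag{6}$$

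Fix $N>0$ and choose $U$ minimizing $\sum_je^{-Nd_j(U)}$ over the orthogonal group. Since $d_j(I)=1$, the minimum is at most $me^{-N}$. Therefore

$$d_j(U)\ge1-\frac{\ln m}{N},\qquad j=1,\dots,m. \tag{7}$$

Rotating two columns $i\ne j$ of $U$ through an angle $t$ replaces $(z_i,z_j)$ by $(z_i\cos t+z_j\sin t,\ z_j\cos t-z_i\sin t)$. At $t=0$ the derivatives of $d_i$ and $d_j$ are $2\rho_iz_i^TA_iz_j$ and $-2\rho_jz_j^TA_jz_i$, and the other $d_k$ do not change. Put $\omega_j=\rho_je^{-Nd_j(U)}>0$. Stationarity gives $\omega_iz_i^TA_iz_j=\omega_jz_j^TA_jz_i$. Multiplying by $\sqrt{\rho_i\rho_j}$, we see that the matrix

$$H_{ij}=\omega_i\,v_i^TA_iv_j$$

is symmetric.

Write $q_j(x)=x^TA_jx+2c_j^Tx+q_j(0)$, and choose $\varepsilon\in\{-1,1\}^m$ maximizing

$$\sum_{i<j}H_{ij}\varepsilon_i\varepsilon_j+\sum_j\omega_j\varepsilon_j\,c_j^Tv_j .$$

Put $x=\sum_i\varepsilon_iv_i$ and $x^{(j)}=x-\varepsilon_jv_j$. By the symmetry of $H$, the terms containing $\varepsilon_j$ add up to $\omega_j\varepsilon_jv_j^T(A_jx^{(j)}+c_j)$. This number is nonnegative, for otherwise changing the sign of $\varepsilon_j$ would increase the sum. By (6), both $x$ and $x^{(j)}$ lie in $\rho K$, so $q_j(x^{(j)})\ge0$. Consequently

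$$q_j(x)=q_j(x^{(j)})+2\varepsilon_jv_j^T(A_jx^{(j)}+c_j)+d_j(U)\ge d_j(U).$$

Now use (7), let $N\to\infty$, and take an accumulation point of the points $x$. □

Lemma 1 ignores where in the box a constraint is violated, and it does not apply to linear or concave $q_j$. The next lemma deals with both issues. Its model is a constraint violated on a plank $a<1-x_1<b$. It shows that every quadratic constraint shares two properties with such a plank, although its violation set may have a quite different shape.

**Lemma 2.** *Let $q$ be quadratic with matrix $A$. Assume $0\le q\le1$ on $K$ and $q(y)=1$ for some $y\in K$. Let $0<\tau<1$. Then there are numbers $0<a<b$ with $a/b=(1-\tau)/(1+\tau)$ such that the following hold.*

1. *If $\alpha\le a$, $\alpha\le\beta\le2$ and $\alpha+\beta\ge2$, then $q\ge\tau^2$ on the box*
$$K_y(\alpha,\beta)=\frac{\beta-\alpha}{2}\,y+\Big(\frac{\alpha+\beta}{2}-1\Big)K\ \subseteq\ (\beta-1)K .$$
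2. *If $b\le2$, then $\big(\frac{b-a}{2}\big)^2\,y^TAy\ge\tau^2$.*

*Proof.* Write $q(y-h)=1-2\phi(h)+h^TAh$ with $\phi$ linear. Since $y$ maximizes $q$ on $K$, we have $\phi(x)\le\phi(y)$ for all $x\in K$. Define

$$\gamma=\max\{\phi(y),\tfrac12\},\qquad a=\frac{1-\tau}{\gamma},\qquad b=\frac{1+\tau}{\gamma}.$$

For statement 1, note that $\alpha\ge2-\beta\ge0$. Let $x=\frac{\beta-\alpha}2y+(\frac{\alpha+\beta}2-1)z$ with $z\in K$, and put $h=y-x$. The absolute values of the coefficients of $y$ and $z$ in $h$ add up to $\alpha$. Hence $h\in\alpha K$ and

$$\phi(h)\le\alpha\gamma\le1-\tau .$$

For $x-\tau y$ the corresponding sum is

$$\Big|\frac{\beta-\alpha}2-\tau\Big|+\frac{\alpha+\beta}2-1=\max\{\beta-1-\tau,\ \alpha-1+\tau\}\le1-\tau,$$

because $\beta\le2$ and $\alpha\le a\le2(1-\tau)$. Thus the point $(x-\tau y)/(1-\tau)=y-h/(1-\tau)$ belongs to $K$. Since $q$ is nonnegative there, $h^TAh\ge2(1-\tau)\phi(h)-(1-\tau)^2$. It follows that

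$$q(x)\ge1-(1-\tau)^2-2\tau\phi(h)\ge1-(1-\tau)^2-2\tau(1-\tau)=\tau^2 .$$

For statement 2, the assumption $b\le2$ gives $\gamma>\frac12$. Then $\gamma=\phi(y)$ and $y-y/\gamma\in K$. Hence $0\le q(y-y/\gamma)=-1+y^TAy/\gamma^2$. As $(b-a)/2=\tau/\gamma$, the claim follows. □

There are now three ways to satisfy a constraint. We can shrink $K$ about its centre, move to a box $K_y(\alpha,\beta)$, or leave the constraint to Lemma 1. The third lemma assigns the constraints to these options so that at most one move is needed.

**Lemma 3.** *Let $u\in(0,1)^r$ satisfy $\sigma(u)\ge1$, and let $0<a_j<b_j$ satisfy $a_j=\lambda_jb_j$. Then there are $s\in[1,2]$ and $J\subseteq\{1,\dots,r\}$ such that $a_j\ge s$ for all $j\notin J$ and one of the following holds:*

*(a) $b_j\le s$ for all $j\in J$, and $\sum_{j\in J}(b_j-a_j)\le2s-2$;*

*(b) for some $i\in J$ we have $a_i\le s$, $b_j\le s$ for all $j\in J\setminus\{i\}$, and $\sum_{j\in J\setminus\{i\}}(b_j-a_j)\le s+a_i-2$.*

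*Proof.* For a set $J$ and $s,t\ge0$ put

$$V_J(s,t)=\min_{L\subseteq J}\Big(s\prod_{j\in L}\lambda_j+t\prod_{j\in J\setminus L}\lambda_j\Big).$$

This function is symmetric, concave, nondecreasing and positively homogeneous. If $0\le z\le s\le t$, then $(s,t)$ is a convex combination of $(z,s+t-z)$ and $(s+t-z,z)$. So, for $k\notin J$,

$$V_{J\cup\{k\}}(z/\lambda_k,\ s+t-z)\le V_J(z,\ s+t-z)\le V_J(s,t). \tag{8}$$

We construct triples $(J,s,t)$ with $1\le s\le t$ and the following properties:

- (I1) $V_J(s,t)\le2$.
- (I2) $\sum_{j\in J}(b_j-a_j)\le s+t-2$.
- (I3) $a_j\le s$ for all $j\in J$. If $s=t$, then $b_j\le s$ for all $j\in J$. If $s<t$, then $b_i=t$ for one $i\in J$, and $b_j\le s$ for the other $j\in J$.

Start from $(\emptyset,1,1)$. Suppose that some $k\notin J$ has $a_k<s$. Let $z_0$ solve $z_0/\lambda_k=s+t-z_0$, and let $z$ be the point of $[a_k,s]$ nearest to $z_0$. Add $k$ to $J$, and let $s'\le t'$ be the numbers $z/\lambda_k$ and $s+t-z$ in increasing order.

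Property (I1) persists by (8). Property (I2) persists because the sum $s+t$ grows by $z(1/\lambda_k-1)\ge b_k-a_k$. For (I3) there are three cases.

- If $z=z_0$, then $s'=t'=s+t-z\ge t$, and also $s'=z/\lambda_k\ge b_k$.
- If $z=a_k>z_0$, then $t'=b_k>s'=s+t-a_k\ge t$. The exceptional index is now $k$.
- If $z=s<z_0$, then $s<s'=s/\lambda_k<t'=t$ and $b_k\le s'$. Since $s<t$, there already was an exceptional index, and it keeps its role.

In each case $s'\ge s>a_k$, so (I3) holds for the new triple.

After at most $r$ steps we have $a_j\ge s$ for all $j\notin J$. Since all $\lambda_j\le1$, we have $V_J(1,1)\ge\sigma(u)\ge1$. Hence

$$s\le V_J(s,s)\le V_J(s,t)\le2 .$$

If $s=t$, then (a) holds. If $s<t$, subtracting $b_i-a_i=t-a_i$ from (I2) gives (b). □

We can now prove that the test is valid.

**Theorem 1.** *Let $g_1,\dots,g_r$ be quadratic functions whose inclusion functions are lower exact on a box $\boldsymbol X\subset\mathbb R^n$, and let $u_j=pu_{\boldsymbol g_j}(\boldsymbol X)\in[0,1]$. If $\sigma(u)\ge1$, and in particular if $\Lambda(u)\ge1/4$, then $\boldsymbol X$ contains a feasible point.*

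*Proof.* A constraint with $u_j=1$ holds throughout $\boldsymbol X$, and dropping it does not change $\sigma$. If some $u_j=0$, then (2) with $L=\{j\}$ forces all other indices to equal 1, and a minimizer of $g_j$ is feasible. So assume $u\in(0,1)^r$ and $\boldsymbol X=K$. Define

$$q_j(x)=\frac{\overline{\boldsymbol g}_j(\boldsymbol X)-g_j(x)}{w(\boldsymbol g_j(\boldsymbol X))}.$$

Then $0\le q_j\le1$ on $K$, and by lower exactness $q_j(y_j)=1$ for some $y_j\in K$. Moreover, $g_j(x)\le0$ is equivalent to $q_j(x)\ge\tau_j^2$. Take $a_j,b_j$ from Lemma 2, and then $s$ and $J$ from Lemma 3.

In case (a) put $Z=(s-1)K$ and $J'=J$. In case (b) put $Z=K_{y_i}(a_i,s)$ and $J'=J\setminus\{i\}$; the last inequality in (b) shows that $a_i+s\ge2$. In both cases $Z=x_0+RK$ for some $x_0$ and $R$, with

$$Z\subseteq(s-1)K\subseteq K,\qquad \sum_{j\in J'}\frac{b_j-a_j}{2}\le R .$$

Each constraint $j\notin J$ holds on $(s-1)K$, by statement 1 of Lemma 2 with $\alpha=\beta=s$. In case (b), constraint $i$ holds on $Z$ by the same statement with $\alpha=a_i$ and $\beta=s$. If $J'$ is empty, every point of $Z$ is therefore feasible.

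Otherwise put $\rho_j=(b_j-a_j)/2$ for $j\in J'$. Since $b_j\le s\le2$, statement 2 of Lemma 2 gives $\rho_j^2y_j^TA_jy_j\ge\tau_j^2$, where $A_j$ is the matrix of $q_j$. Lemma 1 yields $x\in Z$ with $q_j(x)\ge\tau_j^2$ for all $j\in J'$. This point is feasible. □

*Remark 1.* The test can be used with arbitrary inclusion functions. For each $j$, take any point $y_j\in\boldsymbol X$ with $g_j(y_j)\le0$, and use $g_j(y_j)$ in place of $\underline{\boldsymbol g}_j(\boldsymbol X)$ in Definition 1. The resulting index is at most the one obtained from the true minimum and the same upper bound. Since $\sigma$ is nondecreasing, Theorem 1 still applies. When the test is passed, the update $\tilde f:=\min\{\tilde f,\overline{\boldsymbol f}(\boldsymbol X)\}$ is valid, whatever the objective function.

*Remark 2.* The proofs use only that $K$ is compact, convex and centrally symmetric. Theorem 1 therefore holds for every such search region.

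### 4.2. Optimality of the test

The next theorem shows that no vector of indices can be added to those accepted in Theorem 1.

**Theorem 2.** *Let $u\in[0,1]^r$ satisfy $\sigma(u)<1$. Then there are concave quadratic functions $g_1,\dots,g_r$ of one variable such that $\boldsymbol X=[0,1]$ contains no feasible point, while their exact ranges give $pu_{\boldsymbol g_j}(\boldsymbol X)=u_j$ for all $j$.*

*Proof.* If $u_j=1$, take $g_j(t)=-t^2$. By assumption, we can split the remaining indices into sets $L$ and $L'$ and choose $\mu_j\in(\lambda_j,1)$ so that

$$\prod_{j\in L}\mu_j+\prod_{j\in L'}\mu_j<1 . \tag{9}$$

Both sets are necessarily nonempty. Write $L=\{j_1,\dots,j_k\}$, and put $t_0=1$ and $t_i=\mu_{j_i}t_{i-1}$. For $j=j_i$ define

$$g_j(t)=\tau_j^2-\Big(1-\frac{2t}{t_{i-1}+t_i}\Big)^2 .$$

On $[t_i,t_{i-1}]$ the expression in parentheses has absolute value at most $(1-\mu_j)/(1+\mu_j)<\tau_j$, so $g_j>0$ there. The constraints in $L$ thus exclude $[\prod_L\mu_j,\,1]$. The same construction for $L'$, with $1-t$ in place of $t$, excludes $[0,\,1-\prod_{L'}\mu_j]$. By (9), no feasible point remains.

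Each of these functions is at most $1-u_j$, and it equals $-u_j$ at an endpoint of $[0,1]$. Its index is therefore at least $u_j$. Adding a suitable nonnegative constant lowers the index to exactly $u_j$ and creates no feasible point. □

The optimal test involves all subsets of the constraints. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time substitute for it, such as (5), must miss some cases.

**Corollary 1.** *It is NP-hard to decide whether a rational vector $u\in[0,1]^r$ is the vector of indices of some infeasible box with quadratic constraints and lower exact inclusion functions.*

*Proof.* By Theorems 1 and 2, the question is whether $\sigma(u)<1$. We reduce from the NP-complete problem PARTITION [9]: given positive integers $k_1,\dots,k_r$ with even sum $2S$, does some subset have sum $S$?

Put $\eta=1/(10S^2)$ and $\lambda_j=2^{-(1+\eta)k_j/S}$. If $\sum_{j\in L}k_j=S+d$, the left side of (2) equals

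$$2^{-\eta}\cosh\frac{(1+\eta)\,d\ln2}{S}.$$

For $d=0$ this is at most $1-\eta/2$. For $d\ne0$ it is at least $(1-\eta)(1+2\eta)\ge1+\eta/2$. In polynomial time we can replace each $\lambda_j$ by a rational number $\lambda'_j\in[0,1]$ within distance $\eta/(4r)$. This changes each left side of (2) by at most $\eta/4$. With $u_j=\psi(\lambda'_j)$, we thus have $\sigma(u)<1$ exactly when the required subset exists. □

*Remark 3.* Neither assumption of Theorem 1 can be omitted. Without lower exactness, the constant function 1 may be enclosed by $[-M,1]$, and its index tends to 1 as $M\to\infty$. For cubic constraints, let $T_3(t)=4t^3-3t$ and take $g_1(t)=2-T_3(4t-1)$ and $g_2(t)=g_1(1-t)$. These functions are positive on $[0,\frac12]$ and $[\frac12,1]$, respectively. Both have range $[-97,3]$ on $[0,1]$. Hence $u_1=u_2=0.97>8/9$, so $\lambda_1=\lambda_2>1/2$ and $\sigma(u)>1$.

## 5. Thresholds for the indices $pu$ and $pup$

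### 5.1. Results for the feasibility degree index

For $r\ge2$ define

$$\theta_r=\max_{1\le k<r}\ \max_{0\le c\le1}\ \psi\big(c^{1/k}\big)^k\,\psi\big((1-c)^{1/(r-k)}\big)^{r-k}.$$

**Theorem 3.** *Consider boxes with $r\ge2$ quadratic constraints and lower exact inclusion functions. Every such box with $pu(\boldsymbol X)\ge\theta_r$ contains a feasible point, and no smaller number has this property. Moreover,*

$$\theta_r\le\Big(\cosh\frac{\ln2}{r}\Big)^{-2r},$$

*with equality for even $r$, and $\theta_r=1-(\ln2)^2/r+O(r^{-2})$.*

*Proof.* The function $\ln\psi(e^{-2s})=-2\ln\cosh s$ is concave and strictly decreasing for $s\ge0$. By Jensen's inequality, if $k$ numbers $\lambda_j\in[0,1]$ have product less than $c\le1$, then

$$\prod_j\psi(\lambda_j)<\psi(c^{1/k})^k .$$

Equal numbers $\lambda_j$ approach this bound.

Now $\sigma(u)<1$ means that for some nonempty proper subset $L$ and some $c\in(0,1)$, the two products in (2) are less than $c$ and $1-c$, respectively. Hence $\theta_r$ is the supremum of $\prod_ju_j$ over $\{u:\sigma(u)<1\}$, and this supremum is not attained. The first assertion follows from Theorems 1 and 2.

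Applying Jensen's inequality to all $r$ factors in the definition of $\theta_r$, and using $c(1-c)\le1/4$, gives

$$\theta_r\le\psi(4^{-1/r})^r=\cosh((\ln2)/r)^{-2r}.$$

For even $r$, the choice $k=r/2$, $c=1/2$ gives equality. Adding a constraint of index 1 shows that $\theta_r$ is nondecreasing in $r$. The asymptotic formula therefore follows from the even case and $\ln\cosh s=s^2/2+O(s^4)$. □

| $r$ | 2 | 4 | 10 | 30 |
|---|---|---|---|---|
| $\theta_r$ | $64/81\approx0.790$ | $0.887$ | $0.953$ | $0.984$ |

**Table 1.** The least value of $pu$ that guarantees a feasible point under the assumptions of Theorem 3, rounded to three decimals.

The product $pu$ can rank an infeasible box above one that provably contains a feasible point. With 30 constraints, two indices equal to $8/9$ and the rest equal to 1 give $pu\approx0.79$ and $\sigma=1$. Thirty indices equal to $0.999$ give $pu\approx0.97$ but $\sigma<0.78$.

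*Remark 4.* For convex constraints with lower exact inclusion functions, the answer is elementary and does not deteriorate with $r$. If $y_j$ minimizes $g_j$ on $\boldsymbol X$, then $g_j\le0$ on the subbox $y_j+u_j(\boldsymbol X-y_j)$. Suppose that $u_i+u_j\ge1$ for all $i\ne j$. In each coordinate the sides of these subboxes then meet pairwise, so they have a common point, and $\boldsymbol X$ contains a feasible point. In particular, $pu(\boldsymbol X)\ge1/4$ suffices. The constraints $t-u_1\le0$ and $1-t-u_2\le0$ on $[0,1]$ show that both conditions are sharp.

### 5.2. Results for the adaptive multisection rule

Theorem 6 of [14] shows that no threshold $P_2<1$ is safe for the general inclusion functions allowed there. For quadratic problems with attained lower bounds and known minimum value, we can locate the safe thresholds exactly.

**Theorem 4.** *Consider problems (1) with a quadratic objective, $r\ge1$ quadratic constraints, and inclusion functions that are lower exact on every box. Let $pup$ be the capped index (3), and let $\tilde f=f^*$.*

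1. *Every box with $pup(f^*,\boldsymbol X)\ge\theta_{r+1}$ contains a global minimizer.*
2. *Let $0\le P_2<\theta_{r+1}$ and $N\ge1$. There is such a problem, with $n=3$ and exact ranges, on which the algorithm with the Moore–Skelboe rule, adaptive multisection and the three discarding tests selects $N$ consecutive leading boxes that have $pup(f^*,\boldsymbol X)>P_2$ and contain no global minimizer.*

*Proof.* Statement 1 is Theorem 3 applied to $g_1,\dots,g_r$ and $f-f^*$.

For statement 2, Theorem 2 and the proof of Theorem 3 provide concave quadratic functions $h_0,\dots,h_r$ on $[0,1]$ such that the system $h_j\le0$ is unsolvable and the product of the indices exceeds $P_2$. Keep a minimal unsolvable subsystem, numbered so that it contains $h_0$, and replace the other functions by the constant $-1$. This does not decrease the product. By minimality, the compact set

$$T=\{t\in[0,1]:h_1(t)\le0,\dots,h_r(t)\le0\}$$

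is nonempty, and $h_0>0$ on $T$.

After adding a small multiple of $t$ to $h_0$, and reflecting $[0,1]$ if necessary, we may assume $h_0(0)<h_0(1)$. By concavity, $h_0(0)$ is the minimum of $h_0$. It is negative because the index of $h_0$ is positive. Hence $0\notin T$, and we fix $c$ with $0<c<\min T$.

Put $M=3^{N+2}$, $\boldsymbol X_0=[0,1]\times[0,M]^2$, and

$$f(x)=h_0(x_1)+\kappa\,(c-x_1)\,\frac{x_2}{M},\qquad g_j(x)=h_j(x_1),$$

where $\kappa>0$. For $x_1\in T$ the objective is strictly decreasing in $x_2$, so every global minimizer has $x_2=M$.

Call a box *full* if its first side is $[0,1]$. We have $|f(x)-h_0(x_1)|\le\kappa$ on $\boldsymbol X_0$, and $f$ is concave in $x_1$. For sufficiently small $\kappa$ it follows that $f^*>0$ and that every full box satisfies

$$pup(f^*,\boldsymbol X)\ge pup(0,\boldsymbol X)>P_2,\qquad \underline{\boldsymbol f}(\boldsymbol X)=h_0(0)+\kappa c\,\underline{\boldsymbol X}_2/M .$$

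A full box survives the feasibility and cut-off tests because all its indices are positive. The monotonicity test does not apply to it, because its points with $x_1=0$ are infeasible.

During the first $N+1$ iterations the second and third sides of all boxes remain longer than 1. Thus all boxes are full, and each leading box is trisected in $x_2$ and $x_3$. The list always contains a box with $\underline{\boldsymbol X}_2=0$, and the Moore–Skelboe rule selects such a box. The leading boxes of iterations $2,\dots,N+1$ therefore lie in $\{x_2\le M/3\}$ and contain no global minimizer. □

## 6. Conclusions and future research

For quadratic constraints with attained lower bounds, the heuristic indices of [14] contain a rigorous existence test, and (2) is the strongest test that they can support in this class. The product $pu$ needs a threshold that tends to 1 as constraints are added. The product $\Lambda$, computed from the same data, has the threshold $1/4$ for every dimension and every number of constraints.

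These are worst-case results, and we have not tested numerically whether replacing $pu$ by $\Lambda$ speeds up the selection and multisection rules. Two theoretical questions also remain. The first is to find the exact condition for polynomial constraints of degree three or more, and to decide whether one-dimensional examples are still the worst. The second is whether the feasible point of Theorem 1, which we obtain from extremal arguments, can be computed to a given accuracy in polynomial time.
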